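# The Data Cost of Feedback for Interacting Agents under Expected-Robustness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many disturbance trajectories are needed to control a stochastic linear agent among uncontrollable agents when the expected robustness of a signal temporal logic (STL) formula must exceed a threshold. Kordabad et al. gave a data-driven solution for open-loop inputs. We show how far such guarantees can be improved and when they extend to feedback. We assume Lipschitz predicates and i.i.d. disturbances with an unknown law on $[0,1]^d$, $d\ge3$. Let $N\ge2$ be the horizon. In units of the disturbance gain, let $\gamma$ be a small feasibility slack and let $2B\ge2$ bound the range of the robustness. The minimax number of trajectories for open-loop control is $\Theta(\gamma^{-d})$. Under feedback, it remains $\Theta(\gamma^{-d})$ if the other agents see all disturbances in advance. It is $\Theta(\gamma^{-d}\min\{N,B^2\gamma^{-2}\})$ if they react causally, and $\Theta(B^2\gamma^{-d-2})$ if their actions are fixed beforehand, as in the original formulation. In the last case, no finite sample size suffices uniformly without a bound on the range. For fixed finite $B$ and a fixed risk level, the same orders hold for conditional value at risk (CVaR) constraints.

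## I. Introduction

A controller that shares its workspace with other agents faces two kinds of uncertainty. Its own disturbances are random and can be sampled, whereas the actions of the other agents are only known to lie in a tube. Kordabad et al. [1] treat this situation for STL specifications. They replace a chance constraint by an expectation-constrained program (ECP), using either concentration of measure (CoM) or CVaR. They then certify the ECP from $M$ disturbance trajectories with a Wasserstein ball of radius of order $M^{-1/(Nn_x)}$, where $n_x$ is the state dimension of the controlled agent.

This guarantee has three limitations. The sample size is exponential in the horizon, the uncertain actions in the ECP cannot depend on the disturbances, and the input is open-loop. For bounded disturbances, we show that the first two limitations can be removed together. Removing the third has an unavoidable cost, which is largest for the agent model of [1].

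**Related works.** The radius in [1] comes from the convergence rate of empirical measures [2]. Smaller radii suffice for loss classes of limited complexity [3]. Ambiguity sets that exploit independence over time are studied in [4], [5], and the radius in [4] grows polynomially with the horizon. Feedback designs for STL under uncertainty appear in [6], [7]. These works give sufficient conditions rather than minimax sample sizes.

The closest minimax results come from reinforcement learning. Decision processes with exogenous noise are treated in [8], [9]. Nearly horizon-free bounds for bounded returns are proved in [10]. After quantization, a bound of that type has order $B^2\gamma^{-d-2}$ here. In tabular models with a simulator, the sample complexity is unchanged, up to logarithms, by an opponent [11] or by an expectation constraint with slack [12]. In our setting an opponent changes it polynomially. We know of no earlier classification of this kind.

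Several ingredients are borrowed. The three agent models parallel the adversaries of online computation [13]. Dyadic decompositions and the exponent $d$ are familiar from Wasserstein estimation [2], [14]. Lemma 2 combines such a decomposition with a total-variance argument in the style of [10], and the use of tables as actions follows [15]. Proposition 2 draws on subset tests (see [16]) and sampling correctors [17]. Proposition 3 adapts the challenge mechanism of refereed games [18], [19].

**Contributions.** Under Assumptions 1 and 2 below, with $d\ge3$, $N\ge2$ and $\gamma$ below an absolute constant, we prove that the minimax number of trajectories is given by Table I, up to factors depending only on $d$.

*Table I. Minimax number of trajectories.*

| Controller | Oblivious agents | Reactive agents | Clairvoyant agents |
|---|---|---|---|
| Open-loop | $\gamma^{-d}$ | $\gamma^{-d}$ | $\gamma^{-d}$ |
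| Feedback | $B^2\gamma^{-d-2}$ | $\gamma^{-d}\min\{N,B^2\gamma^{-2}\}$ | $\gamma^{-d}$ |

The problem of [1] is the upper-left entry, and our main result is the second row. There, a less informed opponent makes learning harder. Such an opponent makes higher thresholds feasible, but reaching them can require much more precise knowledge of the disturbance law.

The lower bounds hold for every method and use one fixed stable plant. They concern the ECPs, and we do not claim them for the underlying chance constraint. The upper bounds count samples and make no claim of computational efficiency.

**Outline.** Sections II and III give the setting and the problem. Section IV proves the upper bounds. Section V proves the lower bounds and treats CVaR. Section VI exhibits the obstruction in an elementary example, and Section VII concludes.

## II. Preliminaries

### A. Dynamics

Let $z_k=(x_k,y_k)$, where $x_k\in\mathbb R^{n_x}$ is the state of the controlled agent and $y_k$ stacks the states of the uncontrollable agents. We refer to the latter jointly as *the agent*. As in [1],

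$$z_{k+1}=\bar Az_k+\begin{bmatrix}Cu_k+(w_k,0)\\ \theta_k\end{bmatrix},\qquad k=0,\dots,N-1.\tag{1}$$

The matrices and $z_0$ are known. The input $u_k$ and the agent's action $\theta_k$ lie in known compact sets $\mathcal U$ and $\mathcal T$. The disturbance acts on the first $d\le n_x$ coordinates. Bold letters denote whole sequences.

**Assumption 1.** (Bounded disturbance) The $w_k$ are i.i.d. with an unknown law $\mathcal P$ on $[0,1]^d$. The data are $M$ independent trajectories with law $\mathcal P^N$.

### B. STL specifications

A predicate $\pi=\{\alpha(z)\ge0\}$ has robustness $\alpha(z_k)$ at time $k$. Negation changes the sign. Conjunction and $\Box_{[a,b]}$ take minima, disjunction and $\Diamond_{[a,b]}$ take maxima, and the until operator combines both. We write $\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)$ for the robustness of the formula $\varphi$ at time zero.

**Assumption 2.** (Lipschitz predicates and range) The predicate functions are $L_1$-Lipschitz for a given $L_1>0$. The robustness is real-valued and lies in an interval of length at most $2B\Lambda$, where $B\in[1,\infty]$ and

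$$\Lambda:=L_1\sum_{i=0}^{N-1}\|\bar A^i\|.$$

The value $B=\infty$ places no restriction on the range. Minima and maxima preserve Lipschitz constants, so

$$|\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)-\varrho(\mathbf u,\mathbf w',\boldsymbol\theta)|\le\Lambda\max_k\|w_k-w_k'\|.\tag{2}$$

The disturbance gain $\Lambda$ is the $\ell_1$ analogue of the constant $L_\varphi=L_1(\sum_{i<N}\|\bar A^i\|^2)^{1/2}$ of [1]. For a fixed Schur stable $\bar A$, the two are comparable uniformly in $N$.

### C. Hellinger distance

Let $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. The total variation distance is at most $H$, and $H^2$ is at most the relative entropy. Moreover, $H^2$ is subadditive over products and does not increase under measurable maps. For an event $E$ and a function $g$ with range of length at most $R$,

$$\int_E|dp-dq|\le H\big(\sqrt{p(E)}+\sqrt{q(E)}\big),\tag{3}$$

$$|\mathbb E_pg-\mathbb E_qg|\le2H\sqrt{\operatorname{Var}_qg}+RH^2.\tag{4}$$

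Both follow from the Cauchy–Schwarz inequality. For (4), integrate $g-\mathbb E_qg$ against the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$.

## III. Expectation-constrained program

An *open-loop policy* is a sequence $\mathbf u\in\mathcal U^N$. A *feedback policy* chooses $u_k$ as a measurable function of a random seed and of $w_l,\theta_l$ for $l<k$. By (1), this amounts to observing the past and current states. The agent knows the policy and is of one of three types.

- An *oblivious* agent fixes $\boldsymbol\theta\in\mathcal T^N$ in advance.
- A *reactive* agent chooses $\theta_k$ after seeing $w_0,\dots,w_{k-1}$ and $u_0,\dots,u_k$.
- A *clairvoyant* agent chooses $\boldsymbol\theta$ after seeing $\mathbf w$ and the seed.

For a policy $\mu$, the constraint of the ECP is

$$V(\mu):=\inf_{\text{agent}}\mathbb E[\varrho]\ge\bar r,\tag{5}$$

where the infimum is over measurable strategies of the given type. The CoM program of [1] is the open-loop oblivious case, with $\bar r$ equal to the required robustness plus the CoM tightening.

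An *instance* consists of the dynamics, the sets $\mathcal U$ and $\mathcal T$, the formula, $L_1$ and $\bar r$. A *method* maps an instance and the data to a policy, possibly at random. For each entry of Table I, let $M^\star(d,N,B,\gamma)$ be the least $M$ for which some method has the following property:

> For every instance and law satisfying Assumptions 1 and 2 with $\sup_\mu V(\mu)\ge\bar r+\gamma\Lambda$, the returned policy satisfies (5) with probability at least $2/3$.

We set $M^\star=\infty$ if there is no such $M$.

**Remark 1.** The sample program in [1, Thm. 2] minimizes over $\boldsymbol\theta$ separately for each trajectory, so it certifies the clairvoyant value. This can be strictly smaller than the oblivious value. For $\varrho=|w_0-\theta_0|$, $\mathcal T=[0,1]$ and $w_0$ uniform on $\{0,1\}$, the two values are $0$ and $1/2$. The March 2025 version of [1] states an equivalence with the oblivious distributionally robust program, and a later version corrects this to an inner approximation. By Table I, the clairvoyant formulation is the only one that extends to feedback without increasing the order of the sample size.

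## IV. Data-driven synthesis

The method pools the $MN$ observed disturbances, quantizes them, and solves the resulting finite problem. Throughout this section we rescale so that $\Lambda=1$.

Consider the nested partitions of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $c_j(w)$ be the center of the cube containing $w$, so that

$$\|w-c_j(w)\|\le s_j:=\sqrt d\,2^{-j-1}.$$

Fix a level $m\ge1$. The *finite model* replaces $w_k$ by $c_m(w_k)$. It also replaces $\mathcal U$ and $\mathcal T$ by finite subsets so dense that rounding all inputs and actions changes $\varrho$ by at most $s_m$. Let $\tilde V$ denote the value (5) in this model, under the true law of $c_m(w_k)$.

**Lemma 1.** A finite-model policy $\tilde\mu$, run on rounded observations, satisfies $V(\tilde\mu)\ge\tilde V(\tilde\mu)-2s_m$. Moreover, $\sup\tilde V\ge\sup V-2s_m$. Both statements hold in all six settings.

*Proof.* Rounding all of $\mathbf u,\mathbf w,\boldsymbol\theta$ changes $\varrho$ by at most $2s_m$. Independent private randomization does not help the agent, since its value is an infimum.

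Take an agent strategy against $\tilde\mu$ in the original model. A finite-model agent can resample each disturbance it observes from $\mathcal P$ conditioned on the observed cube, run that strategy, and round the actions. The resulting play has the law of the rounded original play. This proves the first claim.

Now take an original policy. A finite-model policy can resample the disturbances in the same way using an enlarged seed, run the original policy, and round the inputs. An open-loop policy needs only the rounding. Any finite-model agent is imitated by an original agent that rounds its observations. In the clairvoyant case, it also draws the added seed from its conditional law given $\mathbf w$. The plays again agree in law up to rounding. ∎

The next lemma shows that a single decision maker is insensitive to small changes of the law, however large the range of its payoff.

**Lemma 2.** At each time $k<N$, a player chooses $a_k$ from a finite set after seeing $w_0,\dots,w_{k-1}$. Its payoff $F(\mathbf w,\mathbf a)$ is $1$-Lipschitz in $\mathbf w\in([0,1]^d)^N$ for the norm in (2). Let $p,q$ be laws on the level-$m$ centers, and let $H_j$ be the Hellinger distance between their images under $c_j$. Suppose that $NH_m^2\le1$, and put

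$$\Xi:=66\sqrt N\sum_{j=1}^ms_jH_j.$$

When the backward-induction policy for $p$ is run under $q$, its expected payoff is within $\Xi$ of the optimal value for $p$. The optimal values for $p$ and $q$ also differ by at most $\Xi$.

*Proof.* Let $\omega_k$ denote the disturbances and actions before time $k$. For $0\le j\le m$, define

$$W^j_N=F(c_j(\mathbf w),\mathbf a),\qquad W^j_k(\omega_k)=\max_a\mathbb E_{x\sim p}W^j_{k+1}(\omega_k,a,x),$$

and write $W=W^m$. By backward induction, $|W_k-W_k^j|\le s_j$, and $W^j_k$ depends on the disturbances only through $c_j$. Let $a_k$ attain the maximum for $W$, and let $\mathbb E$ refer to this policy run under $q$.

Fix $j$ and define

$$\psi_k=s_j+(W_k-W^j_k)(\omega_k),\qquad g^j_k(x)=s_j+(W_{k+1}-W^j_{k+1})(\omega_k,a_k,x).$$

Both lie in $[0,2s_j]$, and $\psi_{k+1}=g^j_k(w_k)$. The action $a_k$ is optimal for $W$ and admissible for $W^j$. Hence $\mathbb E_pg^j_k\ge\psi_k\ge0$. With $\sigma_k^2=\operatorname{Var}_qg^j_k$, inequality (4) gives

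$$\begin{aligned}
\mathbb E[\psi_{k+1}^2\mid\omega_k]-\psi_k^2
&\ge\sigma_k^2+(\mathbb E_qg^j_k)^2-(\mathbb E_pg^j_k)^2\\
&\ge\sigma_k^2-4s_j\,(2H_m\sigma_k+2s_jH_m^2)\\
&\ge\tfrac12\sigma_k^2-40s_j^2H_m^2.
\end{aligned}$$

Summing over $k$ and using $\psi_N^2\le4s_j^2$ and $NH_m^2\le1$, we obtain

$$\mathbb E\sum_k\operatorname{Var}_qg^j_k\le88s_j^2\le(10s_j)^2.\tag{6}$$

For $j\ge1$, let $D^j_k(x)=(W^j_{k+1}-W^{j-1}_{k+1})(\omega_k,a_k,x)$. This function depends only on $c_j(x)$ and differs from $g^{j-1}_k-g^j_k$ by a constant. Its range therefore has length at most $6s_j$. By (6) and Minkowski's inequality, $\mathbb E\sum_k\operatorname{Var}_qD^j_k\le(30s_j)^2$.

Since $W^0_{k+1}$ does not depend on $x$, telescoping over time and over levels yields

$$\mathbb EF-W_0=\sum_{j=1}^m\mathbb E\sum_k\big(\mathbb E_qD^j_k-\mathbb E_pD^j_k\big).$$

Apply (4) at level $j$, followed by Cauchy–Schwarz. The $j$-th term has absolute value at most

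$$60s_j\sqrt NH_j+6s_jNH_j^2\le66s_j\sqrt NH_j.$$

This proves the first claim. Applying it also with $p$ and $q$ exchanged proves the second. ∎

**Theorem 1. (Upper bounds)** Let Assumptions 1 and 2 hold with $d\ge3$, and let $\gamma,\beta\in(0,1)$. Let $\Gamma$ be a finite entry of Table I. There is a constant $C_d$ such that, if $M\ge C_d\Gamma\log(e/\beta)$, a method for the corresponding setting returns a policy $\hat\mu$ and a number $\hat v$ satisfying

$$V(\hat\mu)\ge\hat v-\gamma\Lambda/2,\qquad\sup_\mu V(\mu)\le\hat v+\gamma\Lambda/2.\tag{7}$$

These inequalities hold on an event of probability at least $1-\beta$ that does not depend on the instance.

*Proof.* Let $m$ be the least level with $s_m\le\gamma/532$. Let $H_j$ be the Hellinger distance between the law of $c_j(w_k)$ and its pooled empirical law.

For $t$ independent samples from a law on $K$ points, the relative entropy $\mathrm{KL}$ of the empirical law with respect to the true law satisfies $\mathbb Ee^{t\,\mathrm{KL}/2}\le2^{K-1}$ [20, Thm. I.3]. Hence $t\,\mathrm{KL}>4K\log(e/\beta)$ has probability at most $\beta2^{-K}$. Take $t=MN$ and $K=2^{jd}$, and sum over $j\ge1$. With probability at least $1-\beta$, for all $1\le j\le m$,

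$$\sqrt NH_j\le\kappa\,2^{(j-m)d/2},\qquad\kappa^2:=4\cdot2^{md}\log(e/\beta)/M.$$

Since $d\ge3$, a geometric series gives $\sqrt N\sum_{j=1}^ms_jH_j\le4\kappa s_m$.

Let $\hat v$ be the optimal value of the finite model under the empirical law. By Lemma 1, it suffices to find $\hat\mu$ with

$$\tilde V(\hat\mu)\ge\hat v-264s_m,\qquad\sup\tilde V\le\hat v+264s_m.\tag{8}$$

*(a) Open-loop control, with $\kappa\le1$.* Fix $\mathbf u$. The agent is then a single player maximizing $-\varrho$. An oblivious agent takes $a_0=\boldsymbol\theta$, and a reactive agent takes $a_k=\theta_k$. A clairvoyant agent has trivial actions and payoff $-\min_{\boldsymbol\theta}\varrho$. By Lemma 2, the true and empirical values of every $\mathbf u$ differ by at most $264s_m$. An empirical maximizer satisfies (8).

*(b) Feedback against a clairvoyant agent, with $\kappa\le1$.* Regard the controller's action at time $k$ as a table $a_k$ that maps $(\theta_0,\dots,\theta_{k-1})$ to $u_k$. The controller is then a single player with payoff

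$$F(\mathbf w,\mathbf a)=\min_{\boldsymbol\theta}\varrho(\mathbf a(\boldsymbol\theta),\mathbf w,\boldsymbol\theta).$$

This payoff is $1$-Lipschitz in $\mathbf w$, and randomization does not increase a single player's optimal value. Lemma 2 gives (8) for the empirical backward-induction policy.

*(c) Feedback against any agent, with $\kappa\le s_m/B$.* For each policy and agent strategy, the true and empirical expectations differ by at most $2B\sqrt NH_m\le2s_m$. An empirical maximizer satisfies (8).

*(d) Feedback against a reactive agent, with $\kappa\le N^{-1/2}$.* Compute $W_k=\max_{u_k}\min_{\theta_k}\mathbb E\,W_{k+1}$ under the empirical law, starting from $W_N=\varrho$. These functions are $1$-Lipschitz in each past disturbance.

For a $1$-Lipschitz $g$, the difference $g\circ c_j-g\circ c_{j-1}$ is a function of $c_j$ bounded by $s_j$. The true and empirical means of $g\circ c_m$ thus differ by at most $\nu:=2\sum_js_jH_j$. Under the true law, the maximizing inputs guarantee at least $\hat v-N\nu$, and the minimizing actions hold every policy to at most $\hat v+N\nu$. Since $N\nu\le8s_m$, this gives (8).

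Finally, $2^m\le532\sqrt d/\gamma$ and $s_m>\gamma/1064$. The conditions on $\kappa$ therefore hold at the stated sample sizes. For feedback against a reactive agent, use the better of (c) and (d). ∎

## V. Lower bounds

### A. A family of disturbance laws

Fix $N\ge2$ and a finite $B\ge1$, and put

$$n=N-1,\qquad\lambda=10^{-4},\qquad s=12\gamma/\lambda.$$

We assume $\gamma\le\gamma_0:=\lambda^2/12$, so that $s\le\lambda$. The constants are not optimized.

Choose $2K+1$ points of $s\mathbb Z^d\cap[0,1/3]^d$, with $K\ge(3s)^{-d}/3$. Label them by the vectors $0,\pm e_1,\dots,\pm e_K\in\mathbb R^K$, and let $\ell_k$ be the label of $w_k$. For parameters $q,\delta\in(0,1]$ and $\tau\in\{\pm1\}^K$, define

$$\mathcal P_\tau(0)=1-q,\qquad\mathcal P_\tau(\pm e_j)=\frac{q(1\pm\delta\tau_j)}{2K}.$$

Let $\Delta(\tau,\tau')$ be the fraction of coordinates in which $\tau$ and $\tau'$ differ. Since $(\sqrt{1+\delta}-\sqrt{1-\delta})^2\le2\delta^2$,

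$$\mathbb E_\tau\ell_k=\frac{q\delta}{K}\,\tau,\qquad H^2(\mathcal P_\tau,\mathcal P_{\tau'})\le2q\delta^2\Delta(\tau,\tau').\tag{9}$$

All three constructions use the delay line

$$x_{k+1}=(w_k,u_k,w_{k-1},u_{k-1}),\qquad y_{k+1}=\theta_k,$$

with scalar $u_k$ and $\theta_k$. It has the form (1), with $\|\bar A\|=1$ and $\bar A^2=0$. The sets $\mathcal U$ and $\mathcal T$ are finite alphabets, encoded by real numbers at mutual distance at least $B$.

Consider the finitely many states whose entries are such symbols and labeled points, and let $z_0$ be one of them. Each predicate function below maps this set to $[-B,B]$ and changes by at most $4s$ when only disturbance entries change. It is therefore $4$-Lipschitz. Extend it to the whole space by $z\mapsto\min_{z'}\{\alpha(z')+4\|z-z'\|\}$, and clip the result to $[-B,B]$.

We take $L_1=6$, which leaves room for one more predicate in Corollary 1. Then $\Lambda=12$, Assumption 2 holds, and the slack is $\gamma\Lambda=\lambda s$. The formulas take only minima and maxima of predicate values, so adding a constant to all predicate functions moves $\bar r$ to any desired value.

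Call a policy *good for $\tau$* if its value $V_\tau$ under $\mathcal P_\tau$ is at least $\bar r$.

**Lemma 3.** Suppose that $\sup_\mu V_\tau(\mu)\ge\bar r+\lambda s$ for all $\tau$. Suppose also that $\Delta(\tau,\tau')\le1/10$ whenever some policy is good for both $\tau$ and $\tau'$. Then

$$M^\star\ge\frac{K}{50Nq\delta^2}.$$

*Proof.* Given the output of a successful method, let $\hat\tau$ be any vector for which that policy is good, or an arbitrary vector if there is none. For every $\tau$,

$$\mathbb E_\tau\Delta(\hat\tau,\tau)\le\tfrac23\cdot\tfrac1{10}+\tfrac13=\tfrac25.$$

Let $t$ be the largest total variation distance between the data laws of two vectors that differ in one coordinate. Assouad's lemma [21, Thm. 2.12] states that $\max_\tau\mathbb E_\tau\Delta(\hat\tau,\tau)\ge(1-t)/2$. Hence $t\ge1/5$. By (9), $t^2\le2MNq\delta^2/K$. ∎

**Proposition 1. (All settings)** In all six settings, $M^\star\ge K/50$.

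*Proof.* Take $q=1/N$, $\delta=1$, $\mathcal U=\{\pm1\}^K$ and a singleton $\mathcal T$. Let $\varphi=\Box_{[1,N]}\pi$, where $\alpha(z_{k+1})=-s$ if $\langle u_k,\ell_k\rangle=-1$, and $\alpha(z_{k+1})=0$ otherwise. The constant input $\tau$ has value zero under $\mathcal P_\tau$. Set $\bar r=-\lambda s$.

A nonzero label occurs with probability at least $1/2$. The history before the first one has the same law for every $\tau$. Its index $j$ is uniform and independent of that history. If $\tau_j\ne\tau_j'$, the current input is penalized under one of the two laws. Thus every policy satisfies $V_\tau+V_{\tau'}\le-s\Delta(\tau,\tau')/2$. A policy good for both forces $\Delta\le4\lambda$, and Lemma 3 applies. ∎

### B. Oblivious agents

In the next construction, the controller must relay a disturbance almost faithfully while making the mean of its output almost exactly zero. The agent may test either requirement. To meet both, the controller must learn the bias of the law accurately.

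**Proposition 2. (Feedback against an oblivious agent)** In this setting, $M^\star\ge KB^2/(100s^2)$.

*Proof.* Take $q=1/n$ and $\delta=s/B\le\lambda$. Let $\mathcal U$ be the set of labels, and let $\mathcal T=\{\mathsf{audit}\}\cup\{\pm1\}^K$. Call step $k\in\{1,\dots,n\}$ *faithful* if

$$u_k=\begin{cases}\ell_{k-1},&\ell_{k-1}\ne0,\\ u_{k-1},&\ell_{k-1}=0.\end{cases}$$

Let $E$ be the event that some step is unfaithful. At the state $z_{k+1}$, define

$$(\alpha_1,\alpha_2)=\begin{cases}(B,-B),&\theta_k=\mathsf{audit},\\ (B\langle\theta_k,u_k\rangle,\,B),&\text{otherwise.}\end{cases}$$

Let $\alpha_3=0$ if step $k$ is faithful, and $\alpha_3=-s$ otherwise. The formula

$$\varphi=\Box_{[N,N]}\pi_1\wedge\big(\Box_{[N,N]}\pi_2\vee\Box_{[2,N]}\pi_3\big)$$

has robustness $-s\mathbf 1_E$ if $\theta_n=\mathsf{audit}$, and $B\langle\theta_n,u_n\rangle$ otherwise.

No input depends on $\theta_n$. Fix all earlier actions to $\mathsf{audit}$ and minimize over $\theta_n$. This gives

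$$V_\tau(\mu)\le\min\big\{-s\,\mathbb P_\tau(E),\ -B\|\mathbb E_\tau u_n\|_1\big\},\tag{10}$$

with equality if $\mu$ ignores the agent. Set $\bar r=-2\lambda s$.

*Feasibility.* Start from $u_0=0$ and follow the faithful rule, with one exception. If the rule prescribes $u_n=\tau_je_j$ for some $j$, reverse its sign with probability $\delta/(1+\delta)$. Then $e_j$ and $-e_j$ are equally likely outputs, so $\mathbb E_\tau u_n=0$. Also $\mathbb P_\tau(E)\le\delta\le\lambda$. The value is therefore at least $\bar r+\lambda s$.

*Separation.* Let $\mu$ be good for $\tau$ and $\tau'$. By (10), under either law,

$$\mathbb P(E)\le2\lambda,\qquad\|\mathbb Eu_n\|_1\le2\lambda\delta.$$

Let $\ell^*$ be the last nonzero label among $\ell_0,\dots,\ell_{n-1}$, or $u_0$ if there is none. A nonzero label exists with probability $a=1-(1-1/n)^n\ge1/2$, and $u_0$ depends only on the seed. Hence

$$\|\mathbb E_\tau\ell^*-\mathbb E_{\tau'}\ell^*\|_1=\frac{a\delta}{K}\|\tau-\tau'\|_1\ge\delta\Delta(\tau,\tau').$$

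The vector $u_n-\ell^*$ vanishes outside $E$ and has $\ell_1$-norm at most $2$. Both this vector and $E$ are determined by the seed and $w_0,\dots,w_{n-1}$. By (9), the two joint laws of these variables are at Hellinger distance at most $\sqrt2\,\delta$. Inequality (3) gives

$$\|(\mathbb E_\tau-\mathbb E_{\tau'})(u_n-\ell^*)\|_1\le2\cdot\sqrt2\,\delta\cdot2\sqrt{2\lambda}=8\delta\sqrt\lambda.$$

By the triangle inequality, $\Delta\le4\lambda+8\sqrt\lambda<1/10$. Lemma 3 and $Nq\le2$ complete the proof. ∎

### C. Reactive agents

The plant forgets each disturbance after two steps, and STL has no operator that sums over time. Two opposing players can nevertheless maintain a sum: the controller announces a running total, and the agent challenges any overstatement. A small bias in the law then accumulates over the horizon.

**Proposition 3. (Feedback against a reactive agent)** In this setting, $M^\star\ge100KT$, where $T=\min\{n,\lambda B^2/s^2\}$.

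*Proof.* Note that $T\ge1$. Take $q=T/n$ and $\delta=1/(100T)$. An input $u_k=(v_k,S_k)$ consists of a bet $v_k\in\{-1,0,1\}^K$ and an announced total $S_k\in s\mathbb Z\cap[-B/4,B/4]$. Let $\mathcal T=\{\mathsf{pass},\mathsf{challenge}\}$.

For $1\le k\le n$, define the gain, the overstatement and the challenge payoff by

$$g_k=s\langle v_{k-1},\ell_{k-1}\rangle,\qquad o_k=S_k-S_{k-1}-g_k,\qquad R_k=S_{k-1}+g_k+s-o_k.$$

These are functions of $z_{k+1}$, with $o_k\in s\mathbb Z$ and $|R_k|\le3B/4+3s\le B$. Changing the disturbance entries changes $R_k$ by at most $4s$. By (9),

$$\mathbb E_\tau[g_k\mid\text{seed},w_0,\dots,w_{k-2}]=\frac{s}{100n}\cdot\frac{\langle v_{k-1},\tau\rangle}{K}.\tag{11}$$

At the state $z_{k+1}$, let $\alpha_0=B$ if $S_k=0$ and $\alpha_0=-B$ otherwise. Let $\alpha_3=S_k$, and

$$(\alpha_1,\alpha_2)=\begin{cases}(R_k,-B),&\theta_k=\mathsf{challenge},\\ (-B,B),&\theta_k=\mathsf{pass}.\end{cases}$$

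Consider the formula

$$\varphi=\Box_{[1,1]}\pi_0\wedge\Big(\Diamond_{[2,N]}\pi_1\vee\big(\Box_{[2,N]}\pi_2\wedge\Box_{[N,N]}\pi_3\big)\Big).$$

Its robustness is $-B$ if $S_0\ne0$. Otherwise it is the largest $R_k$ over the challenged steps $k\in\{1,\dots,n\}$, or $S_n$ if there are none. Set $\bar r=98\lambda s$.

*Feasibility.* Announce the true totals, so that $S_0=0$ and every $o_k=0$. Bet $v_k=\tau$ while $|S_k|\le B/8$, and $v_k=0$ otherwise. The total freezes after leaving $[-B/8,B/8]$, so these inputs are admissible.

By (11), the accumulated drift of $S_k$ lies in $[0,s/100]$. The martingale part of $S_n$ has variance at most $nqs^2\le\lambda B^2$. If betting ever stops, this part has absolute value at least $B/8-s/100\ge B/10$. By Chebyshev's inequality, that event has probability at most $1/100$. Therefore

$$\mathbb E_\tau S_n\ge0.99\cdot s/100=99\lambda s.$$

If the first challenge occurs at step $k$, the robustness is at least

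$$R_k=S_k+s\ge\mathbb E_\tau[S_n\mid w_0,\dots,w_{k-1}].$$

For a reactive agent, the event that the first challenge occurs at step $k$ is determined by $w_0,\dots,w_{k-1}$. Taking expectations shows that the value is at least $\mathbb E_\tau S_n\ge\bar r+\lambda s$.

*Separation.* Fix any policy. Let the agent challenge only at the first step with $o_k>0$. This strategy does not depend on $\tau$. At that step $o_k\ge s$, so $R_k\le S_{k-1}+g_k$.

Let $I_k$ be the indicator that $S_0=0$ and $o_1,\dots,o_{k-1}\le0$. On this event, $S_{k-1}\le g_1+\dots+g_{k-1}$. It follows that

$$\varrho\le\sum_{k=1}^nI_kg_k.$$

This inequality also holds when there is no challenge and when $S_0\ne0$.

The vector $I_kv_{k-1}$ is determined before $w_{k-1}$ is drawn. With $\bar v=n^{-1}\sum_kI_kv_{k-1}\in[-1,1]^K$, equation (11) gives

$$V_\tau(\mu)\le\frac{s}{100K}\,\mathbb E_\tau\langle\bar v,\tau\rangle.$$

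Thus a policy good for $\tau$ satisfies $\mathbb E_\tau\langle\bar v,\tau\rangle\ge0.98K$.

Suppose that it is also good for $\tau'$. By (9), the two laws of $\bar v$ are at total variation distance at most $\sqrt{2T}\,\delta<0.015$. Hence $\mathbb E_\tau\langle\bar v,\tau'\rangle\ge0.95K$, and

$$1.93K\le\mathbb E_\tau\langle\bar v,\tau+\tau'\rangle\le2\big(1-\Delta(\tau,\tau')\big)K.$$

So $\Delta<1/10$. Lemma 3 and $Nq\le2T$ complete the proof. ∎

**Theorem 2. (Minimax sample complexity)** Let $d\ge3$, $N\ge2$, $B\in[1,\infty]$ and $0<\gamma\le\gamma_0$. Under Assumptions 1 and 2, $M^\star$ equals the corresponding entry of Table I up to positive factors depending only on $d$. In particular, for feedback with $B=\infty$, it is $\Theta(\gamma^{-d})$ against a clairvoyant agent, $\Theta(N\gamma^{-d})$ against a reactive agent, and infinite against an oblivious agent.

*Proof.* By (7), the policy of Theorem 1 is within $\gamma\Lambda$ of optimal. Taking $\beta=1/3$ gives the upper bounds. Propositions 1–3 give the lower bounds, since $s=12\gamma/\lambda$, $K\ge(3s)^{-d}/3$ and $n\ge N/2$. For $B=\infty$, apply them with arbitrarily large finite $B$. ∎

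### D. Conditional value at risk (CVaR)

For a risk level $\varepsilon\in(0,1)$, the CVaR program of [1] replaces $V$ by

$$V^\varepsilon(\mu)=\sup_{\eta\in\mathbb R}\ \inf_{\text{agent}}\ \mathbb E\big[\eta+\varepsilon^{-1}\min\{\varrho-\eta,0\}\big].$$

**Corollary 1.** Under the hypotheses of Theorem 2 with $B<\infty$, Table I also gives the minimax sample size for the constraint $V^\varepsilon(\mu)\ge\bar r$, up to factors depending only on $d$, $\varepsilon$ and $B$.

*Proof.* The proof of Theorem 1 uses only the Lipschitz continuity and the range of the payoff. For fixed $\eta$, it applies to the new payoff with $\Lambda/\varepsilon$ in place of $\Lambda$. The supremum over $\eta$ can be restricted to the smallest interval containing the range of $\varrho$, and the payoff is Lipschitz in $\eta$. Apply Theorem 1 with accuracy $\varepsilon\gamma/2$ to each $\eta$ in a sufficiently fine finite grid. All these guarantees hold on the same event. Selecting the largest $\hat v$ proves the upper bounds.

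For the lower bounds, use the three constructions with $B=1$. Independently shift each disturbance by $(2/3,0,\dots,0)$ with probability $1-\varepsilon$. Before extending the predicate functions, give each shifted point the label and predicate values of the original point. Replace $\varphi$ by $\varphi\vee\Box_{[N,N]}\pi_*$, where $\alpha_*(z_{k+1})$ equals $1$ if $w_k$ is shifted and $-1$ otherwise. This function has a $6$-Lipschitz extension with values in $[-1,1]$.

In these constructions, no action depends on the last shift. The new robustness therefore equals the old robustness $\varrho$ on an independent event of probability $\varepsilon$, and equals $1$ otherwise. The expectation in $V^\varepsilon$ becomes

$$\mathbb E\min\{\varrho,\eta\}+\frac{1-\varepsilon}{\varepsilon}\min\{1-\eta,0\}.$$

This is at most $\mathbb E\varrho$, with equality at $\eta=1$. The earlier shifts are independent of the labels and leave (9) unchanged. The feasible policies ignore them, and the separation arguments treat them as part of the seed. Propositions 1–3 therefore carry over. ∎

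## VI. Case study

The sharp bounds use discrete laws, finite action sets and complicated predicates. The following example shows that the failure of uniform guarantees against an oblivious agent needs none of these features.

Let $N=2$, $G\ge8$, $\mathcal U=[-1,1]$ and $\mathcal T=[-4G,4G]$. Consider

$$x^{(1)}_{k+1}=w_k,\qquad x^{(2)}_{k+1}=x^{(1)}_k-u_k,\qquad x^{(3)}_{k+1}=Gu_k,\qquad y_{k+1}=\theta_k,$$

with the specification

$$\varphi=\Box_{[2,2]}\Big(\big\{|y|-|x^{(2)}-\tfrac12|\ge0\big\}\wedge\big\{4G-|y-x^{(3)}|\ge0\big\}\Big).$$

Set $\bar r=-1/12$. Writing $\xi=w_0-u_1-\frac12$, we have

$$\varrho=\min\{|\theta_1|-|\xi|,\ 4G-|\theta_1-Gu_1|\}.$$

The scalar disturbance has one of the two densities $f_\pm(w)=1\pm\delta(2w-1)$ on $[0,1]$, where $\delta=2/G$. Their means are $\frac12\pm\frac\delta6$. Both densities are at least $3/4$, so both laws are $1$-Lipschitz images of a standard Gaussian. They therefore satisfy the CoM assumption of [1] with the Gaussian concentration function. Moreover, $L_\varphi=2$ for every $G$.

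**The feedback problem has slack at least $1/24$.** Use $u_1=w_0-\mathbb Ew_0$, so that $|\xi|=\delta/6\le1/24$. If $|\theta_1|\le2G$, then $\varrho\ge-1/24$. Otherwise $\varrho\ge\operatorname{sign}(\theta_1)Gu_1$, which has mean zero.

**No policy is feasible under both laws.** Fix $\theta_0=0$. The choices $\theta_1=0$ and $\theta_1=\pm4G$ show that feasibility requires $\mathbb E|\xi|\le1/12$ and $|\mathbb Eu_1|\le1/(12G)$. Since $|f_+-f_-|\le\delta(f_++f_-)$, a policy feasible under both laws would give

$$\frac\delta3=(\mathbb E_+-\mathbb E_-)(u_1+\xi)\le\frac1{6G}+\frac\delta6=\frac\delta4,$$

which is impossible.

A method that succeeds with probability $2/3$ under each law must therefore distinguish them. The data laws must then be at total variation distance at least $1/3$. Their squared Hellinger distance is at most $2M\cdot2\delta^2/3$, so

$$M\ge G^2/48.$$

The horizon, the dimensions, $L_\varphi$, the concentration function and the slack stay fixed as $G\to\infty$. No sample size depending only on these quantities can guarantee feedback synthesis against an oblivious agent.

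## VII. Conclusions

For bounded i.i.d. disturbances in dimension $d\ge3$ and Lipschitz predicates, we determined the minimax number of trajectories for expected-robustness constraints in six information patterns. With the slack measured in units of the disturbance gain, the open-loop guarantee of [1] improves to the optimal order $\gamma^{-d}$, which does not depend on the horizon. This order persists under feedback against clairvoyant agents. Reactive agents cost an additional factor $\min\{N,B^2\gamma^{-2}\}$, and oblivious agents cost $B^2\gamma^{-2}$. We leave open the sharp rates for $d\le2$, for unbounded disturbances, and for feedback under the exact chance constraint.
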